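# Recognizing Generalized Polymatroids in Unknown Coordinates, and a Dichotomy for Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Király, Pap and Pritchard showed how to test in polynomial time whether a rational linear system defines a generalized polymatroid. We show that the coordinates need not be known: a polynomial-time algorithm decides whether some invertible linear map, or some unimodular one, turns the polyhedron into a generalized polymatroid, and finds such a map. This holds although listing the edge directions of a generalized polymatroid is NP-hard.

We also determine how far their theorem extends in fixed coordinates. Take any class of polyhedra that contains the base polyhedra and is defined by a permutation-invariant set of rational edge directions. Recognition is coNP-hard, except for the base polyhedra, two trivial classes, and one class for each subgroup of $\mathbb Q^*$. The exceptions are recognizable in polynomial time, given a membership test for the subgroup. If integrality is required too, the problem is polynomial for base polyhedra, generalized polymatroids and bisubmodular polyhedra, and coNP-hard for all the other classes.

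## 1 Introduction

Edmonds' polymatroids [9] admit a greedy algorithm and an integral intersection theorem. Frank [10] extended both properties to polyhedra bounded by set functions from two sides. We write $x(S)=\sum_{i\in S}x_i$, and $\chi_S$ for the characteristic vector of $S$.

**Definition 1.1** (g-polymatroid). Let $p:2^{[n]}\to\mathbb R\cup\{-\infty\}$ be supermodular and $b:2^{[n]}\to\mathbb R\cup\{+\infty\}$ submodular. Suppose that both vanish on $\varnothing$ and that $b(S)-p(T)\ge b(S\setminus T)-p(T\setminus S)$ for all $S,T$. Then
$$\{x\in\mathbb R^n\mid p(S)\le x(S)\le b(S)\ \text{ for all } S\subseteq[n]\}$$
is a *generalized polymatroid*, or *g-polymatroid*. It is a *base polyhedron* if $x([n])$ is constant on it. The empty set is included in every class considered in this paper.

Frank, Király, Pap and Pritchard [11, Theorem 4.1] proved that one can decide in polynomial time whether a given system $Ax\le b$ defines a g-polymatroid. They also decide whether it is *integral*, that is, whether every nonempty face contains an integer point.

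Their theorem leaves two questions. First, a change of variables can hide the structure. The octahedron $|x_1|+|x_2|+|x_3|\le1$ is not a g-polymatroid, but it becomes one in the variables $x_1+x_2-x_3$, $x_1-x_2+x_3$, $-x_1+x_2+x_3$. Can such variables be found? Second, g-polymatroids are one of many classes defined by the directions of their edges. Which of these classes can be recognized?

To state the second question, regard $\mathbb R^n$ as the space of sequences supported on $[n]$. For a nonempty polyhedron $F$, let $\operatorname{dir}F$ be the linear subspace parallel to its affine hull.

**Definition 1.2** (Direction set, $D$-polyhedron). A *direction set* $D$ is a nonempty set of real multiples of finitely supported rational vectors, closed under multiplication by reals and under permutations of coordinates. A subspace $L$ is *$D$-spanned* if $L\cap D$ spans it. A polyhedron is a *$D$-polyhedron* if $\operatorname{dir}F$ is $D$-spanned for each nonempty face $F$.

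For a pointed polyhedron this says that every edge, bounded or not, is parallel to a nonzero vector of $D$. In general it says that every tangent cone is generated by vectors of $D$. Indeed, a face of a cone is generated by the generators it contains. Conversely, a cone is generated by its lineality space together with one further vector from each face of one dimension more.

The following direction sets will be central. Here $\Gamma$ is a subgroup of the multiplicative group $\mathbb Q^*$, and $i\ne j$.

- $D_{\rm base}$ consists of the multiples of the vectors $\chi_i-\chi_j$.
- $D_\Gamma$ consists of the multiples of the vectors $\chi_i$ and $\chi_i-\gamma\chi_j$ with $\gamma\in\Gamma$. We write $D_1$ for $\Gamma=\{1\}$ and $D_\pm$ for $\Gamma=\{1,-1\}$.
- $D_{\rm zero}$ consists of the multiples of rational vectors with coordinate sum zero.
- $D_{\rm all}$ consists of the multiples of all rational vectors.

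Part (a) of the next theorem goes back to Tomizawa; see [12, Theorem 17.1] and [11, Theorem 1.5]. For part (b) see [1], [3] and [14, Section 8.3]; we use it only to name a class.

**Theorem 1.3.**

(a) *The $D_{\rm base}$-polyhedra are the base polyhedra, and the $D_1$-polyhedra are the g-polymatroids.*

(b) *The $D_\pm$-polyhedra are the bisubmodular polyhedra, where the bisubmodular function may take the value $+\infty$.*

### 1.1 Results

Throughout, the input is a rational system $Ax\le b$ with $m$ inequalities and $n$ variables, encoded in binary, and $P$ is its solution set. Our first result, proved in Section 3, removes the dependence on coordinates from the theorem of [11].

**Theorem 1.4.** *One can decide in polynomial time whether some $T\in GL_n(\mathbb R)$ maps $P$ onto a g-polymatroid, and find a rational such $T$ if one exists. The same holds when $T$ is required to lie in $GL_n(\mathbb Z)$. In particular, one can decide in polynomial time whether $P$ is unimodularly equivalent to an integral g-polymatroid.*

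For pointed polyhedra we prove more: one can find a single map that works for several polyhedra at once, whenever such a map exists (Theorem 3.3).

The obvious approach to Theorem 1.4 would be to list the edge directions of $P$ and test whether they form a graphic matroid. However, it is NP-complete to decide whether a given base polytope has an edge in a given direction (Proposition 4.2). Our algorithm instead collects only those edges that refute its successive guesses for $T$.

The second result, proved in Section 4, settles the second question for all direction sets that allow the base polyhedra.

**Theorem 1.5.** *Fix a direction set $D\supseteq D_{\rm base}$, and consider the problem of deciding whether $P$ is a $D$-polyhedron.*

(a) *If $D$ is $D_{\rm base}$, $D_{\rm zero}$, $D_{\rm all}$, or some $D_\Gamma$, then the problem is solvable in polynomial time. In the last case we assume an oracle for membership in $\Gamma$.*

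(b) *For every other $D$ the problem is coNP-hard, even for integral polytopes.*

The oracle cannot be avoided, since a segment in direction $\chi_1-\gamma\chi_2$, $\gamma\neq0$, is a $D_\Gamma$-polyhedron exactly when $\gamma\in\Gamma$. The case $D_1$ is the theorem of [11].

As an application, consider the Coxeter generalized permutahedra of [3], the polytopes whose edges are parallel to roots. They can be recognized in polynomial time in types A, B and C. In type D, where the roots are $\pm\chi_i\pm\chi_j$, the problem is coNP-complete; an offending edge is a certificate for membership in coNP.

Section 5 treats integrality, where only three classes remain tractable unless P = NP.

**Theorem 1.6.** *Fix a direction set $D\supseteq D_{\rm base}$. Deciding whether $P$ is an integral $D$-polyhedron is solvable in polynomial time if $D$ is $D_{\rm base}$, $D_1$ or $D_\pm$. For every other $D$ it is coNP-hard, even for polytopes.*

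The algorithms rest on a local characterization, Theorem 2.3: for $D_{\rm base}$ and $D_\Gamma$ it is enough to inspect the faces of codimension at most three, and for g-polymatroids two suffices. Our hardness proofs reduce from Subset Sum, so they do not give hardness in the strong sense.

**Preliminary definitions.** From now on all faces are nonempty. The *codimension* of a face $F$ of $P$ is $\dim P-\dim F$. For $C\subseteq[n]$, $\mathbb R^C$ is the space of vectors supported in $C$. An integer vector is *primitive* if its entries have greatest common divisor 1. We use the following standard facts; see [19, Chapter 8].

(F1) If $F$ has codimension $c$, then there are faces $G_1,\dots,G_c\supseteq F$ of dimension $\dim F+1$ with $\operatorname{dir}P=\operatorname{dir}F+\sum_t\operatorname{dir}G_t$. They come from extreme rays of the tangent cone along $F$, taken modulo $\operatorname{dir}F$.

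(F2) A face of codimension $c$ is obtained from $P$ by turning $c$ suitable inequalities into equations.

(F3) If $P$ is pointed, then $\operatorname{dir}P$ is spanned by the directions of the edges at any one vertex.

Linear programming, Gaussian elimination and Hermite normal forms are polynomial-time [19]. In particular, so is computing the affine hull of a face.

### 1.2 Related Work

The closest work is [11]. There, full-dimensional g-polymatroids are characterized by an inequality for each pair of constraints. The proof uses dual uncrossing, and a product decomposition handles the other dimensions. Our Corollary 2.4 is a geometric counterpart of that pairwise condition, and its proof needs neither tool.

Bixby and Cunningham [4] showed how to detect a network matrix hidden by row operations and column scaling. We use their algorithm as a subroutine. The loop around it follows the pattern of learning from counterexamples, as in Angluin [2].

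Defining a class through the direction spaces of its faces is standard; see Danilov and Koshevoy [7] and Ardila, Castillo, Eur and Postnikov [3, Proposition 2.6]. Iwamasa [14] develops discrete convex analysis for the classical root systems on this basis. The pointed rational $D_{\mathbb Q^*}$-polyhedra are the rational polybasic polyhedra of [13]. For finite $\Gamma$, the sets $D_\Gamma$ represent Dowling geometries [8]. Our Proposition 4.4 is an elementary analogue of the classification of matroid varieties by Kahn and Kung [15], whose nondegenerate cases are Dowling geometries and projective geometries.

Hiding a subset sum at a vertex of a polyhedron is an idea of Chandrasekaran, Kabadi and Murty [6]. Papadimitriou and Yannakakis [18] proved that testing integrality of general polyhedra is coNP-complete. For bisubmodular polyhedra and their relation to delta-matroids and jump systems, see [1, 5].

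## 2 Faces of Small Codimension

### 2.1 Elimination

Call a direction set $D$ *closed* if
$$y_kx-x_ky\in D\qquad\text{for all }x,y\in D\text{ and all }k.\tag{1}$$
This is one step of Gaussian elimination.

The sets $D_{\rm zero}$ and $D_{\rm all}$ are clearly closed. So are $D_{\rm base}$ and $D_\Gamma$. To see this we may assume $x_k=y_k=1$, and then
$$(\chi_k-\gamma\chi_i)-(\chi_k-\delta\chi_j)=\delta\chi_j-\gamma\chi_i$$
lies in the set again. The cases with $x=\chi_k$ or $y=\chi_k$ are immediate.

By the *echelon basis* of a subspace $L\subseteq\mathbb R^n$ we mean the rows of its reduced row echelon form. Each such row $x$ satisfies
$$L\cap\mathbb R^{\operatorname{supp}x}=\mathbb Rx,\tag{2}$$
because a vector of $L$ is determined by its entries in the pivot columns, and $\operatorname{supp}x$ contains just one of these columns.

**Lemma 2.1.** *Let $D$ be closed and let $L\subseteq\mathbb R^n$ be a subspace.*

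(a) *If $L$ is $D$-spanned, then so is $L\cap\mathbb R^C$ for every $C\subseteq[n]$.*

(b) *$L$ is $D$-spanned if and only if its echelon basis lies in $D$.*

*Proof.* For (a) it suffices to intersect $L$ with one hyperplane $x_k=0$ not containing it. Take a basis $d^1,\dots,d^r\in D$ of $L$ with $d^1_k\neq0$. The vectors $d^1_kd^j-d^j_kd^1$, $j\ge2$, form a basis of the intersection, and they lie in $D$ by (1). Part (b) follows from (a) and (2). ∎

**Lemma 2.2.** *A subspace $L\subseteq\mathbb R^n$ is $D_\Gamma$-spanned if and only if $L=\ker W$ for some $r\times n$ matrix $W$ whose rows are nonzero, have disjoint supports, and have all their nonzero entries in $\Gamma$. Such a $W$ maps $D_\Gamma\cap\mathbb R^n$ into $D_\Gamma$. If $\Gamma\subseteq\{1,-1\}$, it also maps $\mathbb Z^n$ onto $\mathbb Z^r$.*

*Proof.* If $L$ is $D_\Gamma$-spanned, then $L^\perp$ is defined by equations $w_i=0$ and $w_i=\gamma w_j$ with $\gamma\in\Gamma$. Form a graph on $[n]$ with an edge $ij$ for each equation of the second kind. On each component, either zero is the only solution, or the solutions are the multiples of one vector with entries in $\Gamma$. Take these vectors as the rows of $W$.

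Conversely, $\ker W$ is spanned by the $\chi_i$ for zero columns $i$, together with the vectors $\chi_i-(w_i/w_j)\chi_j$ for $i\neq j$ in the support of a row $w$. The last two assertions hold because every nonzero column of $W$ has the form $\gamma\chi_s$ with $\gamma\in\Gamma$, and every $s\in[r]$ occurs. ∎

### 2.2 The Local Characterization

For $D=D_{\rm base}$ we put $\Gamma=\{1\}$. For $D=D_{\rm base}$ or $D=D_\Gamma$, let $h=3$ if $-1\in\Gamma$, and $h=2$ otherwise.

**Theorem 2.3.** *Let $D$ be $D_{\rm base}$ or $D_\Gamma$. A polyhedron is a $D$-polyhedron if and only if $\operatorname{dir}F$ is $D$-spanned for each face $F$ of codimension at most $h$.*

*Proof.* Suppose $P$ is not a $D$-polyhedron. Choose an inclusion-maximal face $F$ such that $K=\operatorname{dir}F$ is not $D$-spanned, and let $c$ be its codimension. We assume $c\ge3$, and show that $c=3$ and $-1\in\Gamma$.

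Some vector $x$ of the echelon basis of $K$ lies outside $D$. Let $C=\operatorname{supp}x$, so that $K\cap\mathbb R^C=\mathbb Rx$. Take $G_1,\dots,G_c$ as in (F1) and put
$$N_t=(\operatorname{dir}G_t)\cap\mathbb R^C .$$
By the maximality of $F$ and Lemma 2.1(a), each $N_t$ is $D$-spanned.

Since $K$ is a hyperplane of $\operatorname{dir}G_t$, the line $K\cap N_t=\mathbb Rx$ has codimension at most one in $N_t$. This line is not $D$-spanned, so it is not all of $N_t$. Hence $N_t$ is a plane, and $\operatorname{dir}G_t=K+N_t$.

Let $N=\sum_tN_t\subseteq\mathbb R^C$. Then $K+N=\operatorname{dir}P$ and $K\cap N=\mathbb Rx$, which gives
$$c+1=\dim N\le|C|.$$
On the other hand, $x\in N_1$ is a combination of two vectors of $D$, each with at most two nonzero entries. So $|C|\le4$. Therefore $c=3$ and $|C|=4$.

Each $N_t$ is now spanned by two vectors of $D$ whose supports split $C$ into two pairs. These vectors are multiples of the restrictions of $x$ to the pairs, so the splitting determines $N_t$. The three planes are distinct because $\dim N=4$, so all three splittings occur.

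Thus the restriction of $x$ to any pair $\{i,j\}\subseteq C$ lies in $D$, that is, $-x_j/x_i\in\Gamma$. For distinct $i,j,k\in C$ we obtain
$$-1=(-x_j/x_i)(-x_k/x_j)(-x_i/x_k)\in\Gamma.\qquad∎$$

The value of $h$ is best possible. Consider the parallelepiped generated by $\chi_1-\chi_2$, $\chi_1-\chi_4$ and $(1,-1,1,-1)$. Its faces of codimension at most one have $D_{\rm base}$-spanned direction spaces, but it has an edge direction with four nonzero entries. When $-1\in\Gamma$, the parallelepiped generated by $\chi_1+\chi_2$, $\chi_1+\chi_3$, $\chi_1+\chi_4$ and $(1,1,1,1)$ shows in the same way that codimension two is not enough.

As in [11], two sets $S,T$ *conflict* if they intersect and neither contains the other.

**Corollary 2.4.** *A full-dimensional polyhedron is a g-polymatroid if and only if*

(i) *each facet is defined by an inequality $x(S)\le\beta$ or $x(S)\ge\beta$, and*

(ii) *no two facets with conflicting sets meet in a face of codimension two.*

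*Proof.* By Lemma 2.2, (i) says that the direction spaces of the facets are $D_1$-spanned. Given (i), a face of codimension two has direction space $\{\chi_S,\chi_T\}^\perp$, where $S\neq T$ are the sets of the two facets containing it. This space is $D_1$-spanned exactly when the span of $\chi_S,\chi_T$ has a basis of two disjointly supported 0/1 vectors.

Such a basis exists if $S,T$ are nested or disjoint. If they conflict, then $\chi_S+2\chi_T$ takes three nonzero values, so it does not exist. Now apply Theorem 2.3. ∎

### 2.3 A Test That Produces an Edge

**Proposition 2.5.** *Let $D$ be $D_{\rm base}$ or $D_\Gamma$. Given an oracle for $\Gamma$, one can decide in polynomial time whether $P$ is a $D$-polyhedron. If $P$ is pointed and the answer is no, one can also find an edge whose direction is not in $D$.*

*Proof.* For each set $I$ of at most $h$ inequalities, including $I=\varnothing$, let $F_I$ be the set of points of $P$ at which they are tight. If $F_I\ne\varnothing$, compute the echelon basis of $\operatorname{dir}F_I$ and check that it lies in $D$. There are $O(m^h)$ such checks. By Lemma 2.1(b), (F2) and Theorem 2.3, they all succeed exactly when $P$ is a $D$-polyhedron.

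Now let $P$ be pointed and let $F$ be a face that fails the check. Then $\dim F\geq1$, and if $\dim F=1$ we are done. Otherwise every edge of $F$ lies in a facet of $F$. By (F3), $\operatorname{dir}F$ is then the sum of the direction spaces of its facets, so some facet of $F$ fails the check too. We find it by trying each inequality, and repeat at most $n$ times. ∎

## 3 Recognizing Generalized Polymatroids in Unknown Coordinates

In this section $\mathcal G$ is either $GL_n(\mathbb R)$ or $GL_n(\mathbb Z)$. We first solve the problem for finite sets of vectors, then for pointed polyhedra, and finally remove the lineality space.

### 3.1 Finite Sets of Vectors

Let $R=\{\pm\chi_i\}\cup\{\chi_i-\chi_j\mid i\neq j\}\subseteq\mathbb Z^n$ be the set of primitive vectors of $D_1\cap\mathbb R^n$.

**Theorem 3.1** (Bixby and Cunningham [4]). *Given a rational matrix with $n$ rows and no zero column, one can decide in polynomial time whether row operations and multiplication of columns by nonzero reals can bring all its columns into $R$. If so, one can find a rational transformation that does it.*

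**Lemma 3.2.** *Given a finite set $V\subseteq\mathbb Z^n$ of primitive vectors, one can in polynomial time find a rational $T\in\mathcal G$ with $T(V)\subseteq D_1$, or determine that no $T\in\mathcal G$ has this property.*

*Proof.* For $GL_n(\mathbb R)$ this is Theorem 3.1. For $GL_n(\mathbb Z)$ we apply that theorem first, and stop if it fails. Otherwise we have a rational invertible $T$ with $Tv=\lambda_vg_v$ for all $v\in V$, where $g_v\in R$ and $\lambda_v>0$. Choose a maximal linearly independent subset $B\subseteq V$, and write $v=\sum_{u\in B}a_{uv}u$.

The matrix with column set $R$ is totally unimodular. Hence every independent subset of $R$ extends to a basis of $\mathbb Z^n$, and every member of $R$ in its span has coefficients in $\{0,\pm1\}$. A unimodular map that sends $V$ into $D_1$ must send it into $R$. So if such a map exists, then

(i) $B$ extends to a basis of $\mathbb Z^n$, and

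(ii) all $a_{uv}$ lie in $\{0,\pm1\}$.

Conversely, assume (i) and (ii). The $g_u$, $u\in B$, are independent, and
$$g_v=\sum_{u\in B}a_{uv}\frac{\lambda_u}{\lambda_v}\,g_u .$$
These coefficients also lie in $\{0,\pm1\}$, so $\lambda_u=\lambda_v$ whenever $a_{uv}\ne0$. Thus $g_v=\sum_ua_{uv}g_u$.

Extend both $(u)_{u\in B}$ and $(g_u)_{u\in B}$ to bases of $\mathbb Z^n$, and let $U$ map the first basis to the second. Then $U\in GL_n(\mathbb Z)$ and $Uv=g_v$ for all $v\in V$. Testing (i) and finding the extensions are Hermite normal form computations. ∎

### 3.2 The Pointed Case

**Theorem 3.3.** *Given rational systems defining pointed polyhedra $P_1,\dots,P_k\subseteq\mathbb R^n$, one can in polynomial time either*

(a) *find a rational $T\in\mathcal G$ such that every $T(P_j)$ is a g-polymatroid, or*

(b) *find at most $\binom{n+1}2+1$ edges of these polyhedra whose directions no $T\in\mathcal G$ maps simultaneously into $D_1$.*

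*In case (b), no $T\in\mathcal G$ makes every $T(P_j)$ a g-polymatroid.*

*Proof.* We maintain a set $V$ of primitive edge directions, initially empty, and repeat the following round.

1. Apply Lemma 3.2 to $V$. If no suitable $T$ exists, stop with outcome (b).
2. Otherwise apply Proposition 2.5, with $D=D_1$, to each $T(P_j)=\{x\mid A_jT^{-1}x\le b_j\}$. If all are g-polymatroids, stop with outcome (a).
3. Otherwise we obtain an edge of some $T(P_j)$ whose direction is not in $D_1$. Add to $V$ a primitive direction vector $v$ of the corresponding edge of $P_j$.

If every $T(P_j)$ is a g-polymatroid, then $T$ maps all edge directions into $D_1$ by Theorem 1.3(a). This proves the last assertion.

In step 3 we have $Tv\notin D_1$, whereas $T$ maps all earlier members of $V$ into $D_1$. So the members of $V$ are pairwise nonparallel. The set $D_1\cap\mathbb R^n$ consists of $\binom{n+1}{2}$ lines, so step 1 can succeed only while $|V|\le\binom{n+1}2$. This bounds both the number of rounds and the size of the output.

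It remains to bound the numbers that occur. Each $v\in V$ is a primitive solution of $n-1$ independent homogeneous equations taken from the rows of some original matrix $A_j$. Its encoding length is therefore polynomial in that of the input, regardless of the round. The map $T$ is computed afresh from $V$ in each round, so it has polynomial size as well. ∎

The test of [11], applied recursively to facets, could also supply the edge in step 3.

### 3.3 The General Case

*Proof of Theorem 1.4.* Assume $P\ne\varnothing$, and let $L$ be its lineality space, of dimension $\ell$. A unimodular change of variables, obtained from the Hermite normal form, lets us assume that $L=\{0\}\times\mathbb R^\ell$ and $P=P'\times\mathbb R^\ell$ with $P'\subseteq\mathbb R^{n-\ell}$ pointed. We claim that $P$ has a suitable map if and only if $P'$ has one of the same kind, real or unimodular.

If $T'(P')$ is a g-polymatroid, then so is $T'(P')\times\mathbb R^\ell$, and we extend $T'$ by the identity.

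Conversely, let $Q=T(P)$ be a g-polymatroid. Its lineality space $T(L)$ is the direction space of a minimal face, so it is $D_1$-spanned. Take the $(n-\ell)\times n$ matrix $W$ with kernel $T(L)$ given by Lemma 2.2. The faces of $W(Q)$ are the images of the faces of $Q$, and $W$ maps $D_1\cap\mathbb R^n$ into $D_1$. Hence $W(Q)$ is a g-polymatroid.

The map $WT$ has kernel $L$, so $WT(x',x'')=T'x'$ for some invertible $T'$, and $T'(P')=W(Q)$. If $T$ is unimodular, then $WT$ maps $\mathbb Z^n$ onto $\mathbb Z^{n-\ell}$, so $T'$ is unimodular. This proves the claim.

Now apply Theorem 3.3 to $P'$. For the last assertion, note that unimodular maps preserve integrality. It therefore suffices to test the one g-polymatroid that we found, using [11, Section 4.3] or Section 5 below. ∎

The two versions of the problem can have different answers. The octahedron of the introduction has edge directions $\chi_1+\chi_2$ and $\chi_1-\chi_2$, which do not extend to a basis of $\mathbb Z^3$. So it is linearly, but not unimodularly, equivalent to a g-polymatroid.

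## 4 The Dichotomy

We show that recognition is hard whenever $D\supseteq D_{\rm base}$ is not closed, and then list the closed direction sets containing $D_{\rm base}$.

### 4.1 Hardness

An instance of Subset Sum consists of positive integers $s_1,\dots,s_N$ and $t$. It asks whether $s(S)=t$ for some $S\subseteq[N]$, and it is NP-complete [16].

A *box slice* is a polytope $\{w\in\mathbb R^M\mid 0\le w\le a,\ w([M])=\beta\}$, where $a>0$ and $\beta$ are integral. Call coordinate $i$ *free* at a point $w$ if $0<w_i<a_i$.

**Observation 4.1.** *The direction space of the smallest face of a box slice containing $w$ consists of the vectors with sum zero that are supported on the free coordinates of $w$.*

So the vertices are the points with at most one free coordinate, and they are integral. The points with exactly two free coordinates $i,j$ form the relative interiors of the edges in direction $\chi_i-\chi_j$. In particular, a box slice is an integral base polytope.

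**Proposition 4.2.** *Given a linear description of a base polytope, it is NP-complete to decide whether it has an edge in direction $\chi_1-\chi_2$.*

*Proof.* The inequalities that are tight on such an edge form a certificate. For hardness, consider the box slice
$$B=\{(z_1,z_2,y)\mid 0\le z_1,z_2\le1,\ \ 0\le y_k\le2s_k\ (k\in[N]),\ \ z_1+z_2+y([N])=2t+1\}.\tag{3}$$
There is a point whose free coordinates are exactly $z_1,z_2$ if and only if $0<2t+1-2s(S)<2$ for some $S\subseteq[N]$. This inequality says that $s(S)=t$. ∎

**Proposition 4.3.** *If a direction set $D\supseteq D_{\rm base}$ is not closed, then recognizing $D$-polyhedra is coNP-hard, even for integral polytopes.*

*Proof.* Fix $x,y\in D$ and $k$ that violate (1). Then $x_k$ and $y_k$ are nonzero, and we scale so that $x_k=y_k=-1$. Both vectors are now rational. Write $x=u-\chi_k$ and $y=v-\chi_k$, and choose $r$ with $u,v\in\mathbb Q^r$. Then $u-v\notin D$, and in particular $u\ne v$. Since $u_k=v_k=0$, permuting coordinates gives
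$$u-\chi_l\in D\quad\text{and}\quad v-\chi_l\in D\qquad\text{for all }l>r.\tag{4}$$

Given a Subset Sum instance, let $P\subseteq\mathbb R^{r+N}$ be the image of the polytope (3) under
$$\varphi(z_1,z_2,y)=q\Big(z_1u+z_2v+\sum_{j=1}^Ny_j\chi_{r+j}\Big),$$
where $q$ is a common denominator of the entries of $u$ and $v$.

The map $\varphi$ is injective on the hyperplane in (3). Indeed, a kernel vector with coordinate sum zero has $y=0$, then $z_2=-z_1$, and then $z_1(u-v)=0$. So $P$ is an integral polytope affinely isomorphic to $B$, and Gaussian elimination yields a linear description of it in polynomial time.

Every edge of $P$ is parallel to one of
$$\chi_{r+i}-\chi_{r+j},\qquad u-\chi_{r+j},\qquad v-\chi_{r+j},\qquad u-v .$$
The first three kinds lie in $D$. By the proof of Proposition 4.2, the last occurs exactly when the instance is solvable. Hence $P$ is a $D$-polyhedron if and only if the instance has no solution. ∎

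For these $D$ there is also no analogue of Theorem 2.3, and this needs no complexity assumption. Consider the parallelepiped generated by $u-v$ and $u-\chi_{r+1},\dots,u-\chi_{r+N}$. By (4), each of its faces of dimension at least two has a $D$-spanned direction space. The only faces that fail are edges, of codimension $N$.

### 4.2 Closed Direction Sets

**Proposition 4.4.** *The closed direction sets containing $D_{\rm base}$ are $D_{\rm base}$, $D_{\rm zero}$, $D_{\rm all}$ and the sets $D_\Gamma$.*

*Proof.* We saw in Section 2.1 that these sets are closed. Let $D\supseteq D_{\rm base}$ be closed. We use (1) in the form
$$x,y\in D,\ \ y_k=-1\quad\Longrightarrow\quad x+x_ky\in D.\tag{5}$$
With $y=\chi_j-\chi_k$, this lets us *merge* entry $k$ of $x$ into entry $j$. By repeated merging, if some vector of $D$ has nonzero sum, then all unit vectors lie in $D$.

*Case 1: every vector of $D$ has at most two nonzero entries.* If all vectors have sum zero, then $D=D_{\rm base}$. Otherwise $D$ contains the unit vectors, and we put
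$$\Gamma=\{\gamma\in\mathbb Q^*\mid\chi_1-\gamma\chi_2\in D\}.$$
This set contains 1. It is closed under inverses, by swapping coordinates and scaling. It is closed under products, since (5) applies to
$$(\chi_1-\gamma\chi_2)+\gamma(\chi_2-\delta\chi_3)=\chi_1-\gamma\delta\chi_3 .$$
So $\Gamma$ is a group and $D=D_\Gamma$.

*Case 2: some rational $x\in D$ has at least three nonzero entries.* Fix $k\in\operatorname{supp}x$. Obtain $x'$ from $x$ by keeping entry $k$ in place and moving the other nonzero entries to positions outside $\operatorname{supp}x$. By (1), $x-x'\in D$. This vector has sum zero and at least four nonzero entries.

Among three or more nonzero entries, two have the same sign, and merging those two shrinks the support by exactly one. So $D$ contains $(\alpha,1-\alpha,-1)$ for some rational $\alpha\notin\{0,1\}$. Let
$$\Lambda=\{\lambda\in\mathbb Q\mid(\lambda,1-\lambda,-1)\in D\}\supseteq\{0,1,\alpha\}.$$
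This set is closed under three operations.

- It is closed under $\lambda\mapsto1-\lambda$, by swapping the first two coordinates.
- It is closed under $\lambda\mapsto1/\lambda$ for $\lambda\ne0$, by dividing by $-\lambda$ and swapping the first and third coordinates.
- It is closed under products, by (5) and the identity
$$(\lambda,1-\lambda,-1,0)+\lambda(-1,1-\mu,0,\mu)=(0,1-\lambda\mu,-1,\lambda\mu).$$

Therefore $\Lambda$ contains
$$-1=\frac{1-\alpha}{\alpha(1-1/\alpha)},$$
and with each $\lambda$ it contains $\lambda+1=1-(-1)\lambda$. So $\Lambda\supseteq\mathbb Z$, and hence $\Lambda=\mathbb Q$.

Next we show, by induction on the size of the support, that $D$ contains every rational $w$ with sum zero. This is clear if $w$ has at most two nonzero entries. Otherwise choose $i\neq j$ with $w_iw_j>0$, and obtain $w'$ by merging entry $j$ into entry $i$. By induction $w'\in D$. Choose $l\notin\operatorname{supp}w$ and put
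$$\lambda=\frac{w_i}{w_i+w_j},\qquad y=-\chi_i+\lambda\chi_l+(1-\lambda)\chi_j\in D.$$
By (5), $w'+w'_iy\in D$. This vector is $w$ with entries $i$ and $l$ exchanged, so $w\in D$.

Thus $D\supseteq D_{\rm zero}$. If the inclusion is strict, then $D$ contains the unit vectors. Any rational vector can be given sum zero by adding an entry in a new position $l$, and (5) with $y=-\chi_l$ removes that entry again. So in this case $D=D_{\rm all}$. ∎

*Proof of Theorem 1.5.* For $D_{\rm base}$ and $D_\Gamma$, use Proposition 2.5. Every rational polyhedron is a $D_{\rm all}$-polyhedron. It is a $D_{\rm zero}$-polyhedron exactly when $x([n])$ is constant on it, which linear programming decides. Any other $D\supseteq D_{\rm base}$ is not closed by Proposition 4.4, so Proposition 4.3 applies. ∎

## 5 Recognizing Integral Polyhedra

For g-polymatroids and bisubmodular polyhedra, integrality is also decided by the faces of small codimension.

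**Theorem 5.1.** *Let $\Gamma$ be $\{1\}$ or $\{1,-1\}$. A $D_\Gamma$-polyhedron is integral if and only if the affine hull of each face of codimension at most $|\Gamma|$ contains an integer point.*

*Proof.* Necessity is clear. Suppose that $P$ is not integral. Then some minimal face has no integer point, and a minimal face equals its affine hull. So we can choose an inclusion-maximal face $F$ whose affine hull has no integer point. Let $c$ be its codimension. We show $c\le|\Gamma|$.

Take the $r\times n$ matrix $W$ of Lemma 2.2 with kernel $\operatorname{dir}F$. The affine hull of $F$ is $W^{-1}(z)$ for some $z\in\mathbb R^r$. Since $W\mathbb Z^n=\mathbb Z^r$, the set $J$ of non-integer coordinates of $z$ is nonempty.

Take $G_1,\dots,G_c$ as in (F1). Each $W(\operatorname{dir}G_t)$ is a $D_\Gamma$-spanned line, so it is spanned by a vector $d^t$ of the form $\chi_i$ or $\chi_i-\gamma\chi_j$ with $\gamma\in\Gamma$. The vectors $d^t$ are linearly independent, because they span the $c$-dimensional space $W(\operatorname{dir}P)$.

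By the maximality of $F$, the affine hull of $G_t$ contains an integer point. So $z+\lambda_td^t$ is integral for some $\lambda_t$, and $\lambda_t\notin\mathbb Z$ since $z$ is not integral. The nonzero entries of $d^t$ are $\pm1$, so $\operatorname{supp}d^t=J$ for every $t$. Up to sign, at most $|\Gamma|$ vectors of the stated form have a given support. Hence $c\le|\Gamma|$. ∎

Codimension two is needed in the bisubmodular case. Both boundary lines of $\{x\mid x_1+x_2\le1,\ x_1-x_2\le0\}$ contain integer points, but its vertex is $(\frac12,\frac12)$.

*Proof of Theorem 1.6.* Let $D$ be $D_{\rm base}$, $D_1$ or $D_\pm$. First test whether $P$ is a $D$-polyhedron, using Proposition 2.5. If it is, go through the faces $F_I$ with $|I|\le2$. For each of them compute a point $x\in F_I$, and compute the matrix $W$ from the echelon basis of $\operatorname{dir}F_I$ as in the proof of Lemma 2.2. The affine hull of $F_I$ contains an integer point exactly when $Wx$ is integral. By (F2) and Theorem 5.1, these checks decide integrality.

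If $D$ is not closed, hardness follows from Proposition 4.3, whose polytopes are integral. By Proposition 4.4, the remaining cases are $D_\Gamma$ with $\Gamma\not\subseteq\{1,-1\}$, $D_{\rm all}$ and $D_{\rm zero}$.

In the first case fix $\gamma\in\Gamma$ with $|\gamma|>1$, and write $\gamma=p/q$ with coprime integers $p\ge2$ and $q\neq0$. Given a Subset Sum instance, let
$$P=\{(\xi,y)\mid 0\le\gamma\xi\le p,\ \ 0\le y_k\le ps_k\ (k\in[N]),\ \ \gamma\xi+y([N])=pt+1\}.$$
In the variables $z=\gamma\xi$ and $y$, this is a box slice. So its edge directions in the variables $(\xi,y)$ have the form $\chi_i-\chi_j$ or $\chi_1-\gamma\chi_j$, and $P$ is a $D_\Gamma$-polyhedron.

At every vertex, $y$ is integral. If $z\in\{0,p\}$, then $\xi\in\{0,q\}$ is an integer too. If $z$ is free at the vertex, then no $y_k$ is free, so for some $S\subseteq[N]$
$$0<z=p\,(t-s(S))+1<p .$$
This forces $s(S)=t$ and $z=1$, so $\xi=q/p\notin\mathbb Z$. Conversely, every $S$ with $s(S)=t$ gives such a vertex. Hence $P$ is integral exactly when the instance has no solution.

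For $D_{\rm all}$ use the same polytope with $\gamma=2$. For $D_{\rm zero}$, append to it a coordinate equal to $-\xi-y([N])$. This makes the coordinate sum constant and does not affect integrality. ∎

## 6 Open Questions

Theorem 1.4 covers only g-polymatroids. Can bisubmodular polyhedra also be recognized in unknown coordinates? The set $D_\pm\cap\mathbb R^n$ consists of $n^2$ lines, so for pointed polyhedra the proof of Theorem 3.3 reduces this to the analogue of Lemma 3.2. Musitelli's algorithm for binet matrices [17] solves a related problem in which the columns may not be rescaled.

The unimodular systems of [7] give a further extension of g-polymatroids. Can one decide in polynomial time whether the primitive edge directions of a given polytope form a unimodular system?

Our hardness results use numbers written in binary. We do not know whether every hard case of Theorem 1.5 remains hard for unary input; type D is a natural test case. We also have no classification of the direction sets that do not contain $\chi_1-\chi_2$.

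## References

[1] K. Ando and S. Fujishige. On structures of bisubmodular polyhedra. *Mathematical Programming*, 74:293–317, 1996.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] F. Ardila, F. Castillo, C. Eur, and A. Postnikov. Coxeter submodular functions and deformations of Coxeter permutahedra. *Advances in Mathematics*, 365:107039, 2020. arXiv:1904.11029.

[4] R. E. Bixby and W. H. Cunningham. Converting linear programs to network problems. *Mathematics of Operations Research*, 5:321–357, 1980.

[5] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics*, 8:17–32, 1995.

[6] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty. Some NP-complete problems in linear programming. *Operations Research Letters*, 1:101–104, 1982.

[7] V. I. Danilov and G. A. Koshevoy. Discrete convexity and unimodularity I. *Advances in Mathematics*, 189:301–324, 2004.

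[8] T. A. Dowling. A class of geometric lattices based on finite groups. *Journal of Combinatorial Theory, Series B*, 14:61–86, 1973.

[9] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[10] A. Frank. Generalized polymatroids. In *Finite and Infinite Sets*, Colloq. Math. Soc. János Bolyai 37, pages 285–294. North-Holland, 1984.

[11] A. Frank, T. Király, J. Pap, and D. Pritchard. Characterizing and recognizing generalized polymatroids. *Mathematical Programming*, 146:245–273, 2014. Numbering follows EGRES Technical Report TR-2012-03, revised January 2014.

[12] S. Fujishige. *Submodular Functions and Optimization*. Second edition, Elsevier, 2005.

[13] S. Fujishige, K. Makino, T. Takabatake, and K. Kashiwabara. Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. *Discrete Mathematics*, 280:13–27, 2004.

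[14] Y. Iwamasa. Towards discrete convex analysis over classical root systems. arXiv:2608.16090, 2026.

[15] J. Kahn and J. P. S. Kung. Varieties of combinatorial geometries. *Transactions of the American Mathematical Society*, 271:485–499, 1982.

[16] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[17] A. Musitelli. *Recognition of Generalized Network Matrices*. PhD thesis, EPFL, 2007.

[18] C. H. Papadimitriou and M. Yannakakis. On recognizing integer polyhedra. *Combinatorica*, 10:107–109, 1990.

[19] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
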